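# EXACT LIMIT CYCLES OF THE BIPF ALGORITHM ON BINARY CYCLES OF ANY LENGTH

Claude

*Autonomous unpublished manuscript*

We study the BIPF algorithm for $n\ge3$ binary variables on a cycle, updated in cyclic order, when the expected marginal tables are positive and pairwise consistent but the target is improper. We prove that the algorithm is attracted by a limit cycle in law, built from reweighted Dirichlet distributions. For *balanced* inputs, which include all those with uniform one-way marginals, we find these distributions in closed form, together with the exact rate of escape to the boundary. For arbitrary integer inputs the limit laws are finite mixtures of products of Gamma laws, with computable rational weights. The closed form rests on the exact solution, for every order $k$ and balanced parameters, of the recurrence $y_t=W_t(y_{t-k}+\dots+y_{t-1})$ with independent beta coefficients of the second kind. For instance, if the $W_t$ are ratios of standard exponential variables, its Lyapunov exponent is $\zeta(k+1)/\zeta(k)$.

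*Keywords:* log-linear models, marginal problem, Bell inequalities, products of random matrices

*AMS Subject Classification:* 60J05, 60B20, 65C40, 62F15

## 1. INTRODUCTION

Bayesian Iterative Proportional Fitting (BIPF), proposed by Gelman et al. [9] and developed by Schafer [19], samples a contingency table by repeatedly replacing one of its marginals with a random table. The basic models for which it is needed are the cycles. Fix $n\ge3$, put $k=n-1$, and call *edge* $l$ the pair of variables $(l,l+1)$, with indices modulo $n$. Each edge carries a positive $2\times2$ table $\boldsymbol N_l$. These tables are assumed to be *pairwise consistent*, that is $N_l(+,h)=N_{l+1}(h,+)$, so they have a common total $N$. Starting from a positive table $\boldsymbol M^{(0)}$ on $\{0,1\}^n$, the update $t\ge1$ is

$$M^{(t)}(i)=V^{(t)}(i_l,i_{l+1})\,\frac{M^{(t-1)}(i)}{M^{(t-1)}_{[l]}(i_l,i_{l+1})},\qquad l\equiv t \pmod n. \tag{1}$$

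Here $\boldsymbol M_{[l]}$ is the marginal on edge $l$, and the variables $V^{(t)}(u,v)\sim\mathrm{Gamma}(N_l(u,v))$ are independent. All Gamma laws have scale one.

If the $\boldsymbol N_l$ are the marginals of a positive table, (1) is a Gibbs sampler which converges in law to a proper target [17, 19]. Otherwise its target is improper [3]. The two cases are separated by Bell inequalities. Mark an odd number of edges. Say that a pair of values is a *defect* if the values are equal on a marked edge, or different on an unmarked one. Every cell has an odd number of defects, hence at least one. So a joint table can exist only if

$$\delta=\tfrac12\big(N-\text{sum of the } 2n \text{ defect entries of }\boldsymbol N_1,\dots,\boldsymbol N_n\big) \tag{2}$$

is not positive. Together with nonnegativity and consistency, these inequalities describe the cone of marginals [1, 5]. For $n=4$ they are the CHSH inequalities of quantum mechanics. Thus the target is improper exactly when $\delta\ge0$ for some marking, which we fix from now on. We call the inputs *balanced* if in each $\boldsymbol N_l$ the two entries which are not defects are equal. This holds whenever the one-way marginals are uniform.

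Asci and Piccioni [4] analyzed the case $n=3$ with three equal tables, which is balanced. They proved convergence to a limit cycle in law and discovered that it can be written in terms of a Gauss hypergeometric function. The underlying random continued fraction was solved by Asci, Letac and Piccioni [2]. Letac and Piccioni [14] later used Thomae's formula to enlarge the solution to a family with five parameters. All these computations concern laws on an interval.

We show that this example is the first of an infinite family of solvable ones, and we identify the reason for the solvability. On the cycle of length $n$ the algorithm is governed by the recurrence

$$y_t=W_t\,(y_{t-k}+\dots+y_{t-1}). \tag{3}$$

For balanced inputs, the limit law of the direction of $(y_{t-k+1},\dots,y_t)$ is as follows. Take two independent Dirichlet vectors $p$ and $q$, reweight their joint law by $\langle p,q\rangle^\delta$, where

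$$\langle p,q\rangle=\sum_{1\le i\le j\le k}p_iq_j, \tag{4}$$

and keep $p$. The reason is that the adjoint of (3) with respect to (4) is a recurrence of the same kind. For $k=2$ this gives the known beta-hypergeometric laws. To our knowledge the result is new for every $k\ge3$.

Few products of random matrices have been solved exactly. Most examples are two-dimensional [8, 15], rotation invariant [16], or come from integrable polymers. The representation of an eigenfunction as a mixture of powers of linear forms belongs to the theory of Kesten [12] and Guivarc'h and Le Page [10], where the mixing law is in general not explicit. Stationary laws given by two reweighted independent layers were found for polymers on a strip by Barraquand, Corwin and Yang [6].

In Section 2 we show that only $2n$ cells survive. In Section 3 we solve the dynamics of these cells, in closed form for balanced inputs and by a finite computation whenever $\delta$ is an integer (Theorem 3.3). In Section 4 we prove, for all inputs with $\delta\ge0$, that the resulting cycle attracts every positive table (Theorem 4.1). For $\delta>0$ the attraction is almost sure, which answers in that case a question raised in [4, Section 6]. Section 5 computes the rate of escape for balanced inputs (Theorem 5.1), and Section 6 draws some consequences. One proof is deferred to the Appendix.

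## 2. REDUCTION TO THE CELLS WITH ONE DEFECT

Exchanging the two levels of a variable switches the marks of its two edges, so we may assume that only edge $n$ is marked. Identify a cell $i$ with the sequence $x=(x_t)_{t\in\mathbb Z}$ given by $x_t=i_t$ for $1\le t\le n$ and $x_{t+n}=1-x_t$. Then edge $t$ has a defect if and only if $x_t\ne x_{t+1}$. Define

$$A_t=\{x: x_t=0,\ x_{t+1}=1\},\qquad B_t=\{x:x_t=x_{t+1}=1\},$$

and let $a_t$, $b_t$ be the corresponding entries of the input tables. These sequences have period $2n$. The update $t$ rescales the four blocks $A_t,B_t,A_{t+n},B_{t+n}$ so that their masses become

$$G_t\sim\mathrm{Gamma}(a_t),\quad H_t\sim\mathrm{Gamma}(b_t),\quad \tilde G_t\sim\mathrm{Gamma}(a_{t+n}),\quad \tilde H_t\sim\mathrm{Gamma}(b_{t+n}).$$

It is convenient to have these independent variables for all $t\in\mathbb Z$. By the Borel–Cantelli lemma their logarithms are almost surely $o(|t|)$.

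Since $A_t\cup B_t=\{x_{t+1}=1\}=A_{t-k}\cup B_{t+1}$, consistency means $a_t+b_t=a_{t-k}+b_{t+1}$. Hence $b_t-(a_{t-k}+\dots+a_{t-1})$ is constant, and the relation $a_t+b_t+a_{t+n}+b_{t+n}=N$ identifies the constant with (2). Write $|\cdot|$ for the sum of the entries of a vector or table. Then

$$b_{t+1}=\delta+|\boldsymbol a_t|,\qquad\text{where } \boldsymbol a_t=(a_{t-k+1},\dots,a_t). \tag{5}$$

The inputs are balanced when $b_{t+n}=b_t$ for all $t$, or equivalently when

$$|\boldsymbol a_{t-n}|=|\boldsymbol a_t|\quad\text{for all }t. \tag{6}$$

Let $U(x)=\{s\in\mathbb Z_{2n}:x\in A_s\}$. Its cardinality is the number of defects of $x$, which we write as $2r(x)+1$. For each $s$ there is exactly one cell $e_s$ with $U(e_s)=\{s\}$. We call these $2n$ cells *principal* and put $M_s=M(e_s)$. The only principal cell of $A_t$ is $e_t$, and those of $B_t$ are $e_{t-k},\dots,e_{t-1}$.

**Proposition 2.1.** Let $\kappa(x)=M^{(0)}(x)/\prod_{s\in U(x)}M_s^{(0)}$. Every table $\boldsymbol M^{(t)}$ has the form

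$$M(x)=\kappa(x)\,\tau^{r(x)}\prod_{s\in U(x)}M_s \tag{7}$$

for a unique $\tau=\tau_t>0$, with $\tau_0=1$. Multiplying the block $A_t$ by $v$ multiplies $M_t$ by $v$. Multiplying the block $B_t$ by $v$ multiplies $M_{t-k},\dots,M_{t-1}$ by $v$ and divides $\tau$ by $v$. The remaining coordinates do not change.

*Proof.* Along the edges $t-k,\dots,t-1$ the sequence $x$ goes from $1-x_{t+1}$ to $x_t$, and it changes value $2r(x)+1-|x_t-x_{t+1}|$ times. Counting the upward changes gives

$$\#\big(U(x)\cap\{t-k,\dots,t-1\}\big)=r(x)+\mathbf 1_{B_t}(x). \tag{8}$$

So the stated change of coordinates multiplies (7) by $v$ on $B_t$ and by $1$ elsewhere. The assertion about $A_t$ is clear. Finally $\tau$ is unique because $n\ge3$, so that some cell has $r(x)=1$. □

**Proposition 2.2.** If $\delta\ge0$, then $\tau_t\to0$ in probability.

*Proof.* On the tables (7) consider the measure

$$\Pi=\tau^{-\delta}\,e^{-|\boldsymbol M|}\;\frac{d\tau}{\tau}\prod_{s\in\mathbb Z_{2n}}M_s^{a_s}\frac{dM_s}{M_s}.$$

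It is infinite, because of its behaviour at $\tau=0$. However $\Pi(\tau>\varepsilon)<\infty$ for every $\varepsilon>0$. Indeed, take $0<\eta<\min a_s$ and a cell $x$ with $r(x)=1$. Bound $\tau^{-\delta}$ by $\varepsilon^{-\delta-\eta}\tau^\eta$, and use $|\boldsymbol M|\ge M(x)+\sum_sM_s$. Integration in $\tau$ then produces a constant times $\prod_{s\in U(x)}M_s^{-\eta}$, and the remaining Gamma integrals converge.

In logarithmic coordinates the rescalings of the four blocks of edge $l$ are translations. By (5) and Proposition 2.1, rescaling $A_t$ or $B_t$ by $v$ multiplies $\tau^{-\delta}\prod M_s^{a_s}$ by $v^{a_t}$ or $v^{b_t}$, respectively. Thus, conditionally on an orbit of these translations, $\Pi$ gives the four block masses the same Gamma laws as the algorithm does. The transition operator $P_l$ of the update therefore preserves $\Pi$ and is an orthogonal projection in $L^2(\Pi)$.

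Let $P=P_1\cdots P_n$. The $4n$ scaling factors of one sweep have a positive joint density, and their logarithms act on the logarithmic coordinates through a surjective linear map. Hence $P(z,\cdot)$ is equivalent to $\Pi$ for every state $z$.

By Halperin's theorem [11], the powers of a finite product of orthogonal projections converge strongly. So for $f\in L^2(\Pi)$ we have $P^jf\to g$ with $Pg=g$. It follows that

$$\iint (g(z')-g(z))^2\,P(z,dz')\,\Pi(dz)=0.$$

Thus $g$ is almost everywhere constant, and it is zero since $\Pi$ is infinite. Take $f=P_1\cdots P_l\mathbf 1_{\{\tau>\varepsilon\}}$. As $0\le P^jf\le1$ and $P(z,\cdot)\ll\Pi$, we get $\mathrm P(\tau_{(j+1)n+l}>\varepsilon)=P^{j+1}f(z)\to0$ for every initial state $z$. □

## 3. THE SOLUTION OF THE REDUCED DYNAMICS

Suppose now that only the principal cells have mass. Let $X_t$ be the vector $(M^{(t)}_{t-k+1},\dots,M^{(t)}_t)$ divided by its sum. The update $t$ gives

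$$(M^{(t)}_{t-k},\dots,M^{(t)}_{t-1},M^{(t)}_t)=(H_tX_{t-1},\,G_t). \tag{9}$$

Consequently $X_t=(y_{t-k+1},\dots,y_t)/S_t$, where $y$ solves (3) with $W_t=G_t/H_t$, and $S_t=y_{t-k+1}+\dots+y_t$. The other $n$ principal cells follow an independent recurrence, driven by $\tilde G_t/\tilde H_t$, whose parameters are shifted by $n$.

The recurrence makes sense for every real $\delta$ such that the numbers (5) are positive. We allow this generality in Proposition 3.1 and Lemma 3.2.

On the open simplex we use the Hilbert distance $d(p,p')=\max_{i,j}\log(p_ip'_j/p_jp'_i)$. A nonnegative matrix without zero rows does not increase $d$. By Birkhoff's theorem [7], a positive matrix has an image of finite diameter and contracts $d$ by a factor smaller than one. Let $\Delta_{s,t}$ be the diameter of the image of the map $X_s\mapsto X_t$, and let $\chi_{s,t}$ be its Lipschitz constant.

**Proposition 3.1.** Almost surely $\Delta_{s,t}\to0$ as $t\to\infty$ or $s\to-\infty$, and $\chi_{\lfloor t/2\rfloor,t}\to0$ exponentially fast. There is a solution $(\bar X_t)_{t\in\mathbb Z}$ such that $\bar X_t$ depends only on $(W_s)_{s\le t}$. Its laws $\mu_t$ form the only $2n$-periodic sequence of laws on the open simplex which is preserved by the recurrence. For every positive solution of (3), almost surely

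$$\lim_{t\to\infty}\frac{\log y_t}t=\lim_{t\to\infty}\frac{\log S_t}t=\lambda:=\frac1{2n}\sum_{t=1}^{2n}\int\log\frac{p_k}{p_{k-1}}\,\mu_t(dp). \tag{10}$$

*Proof.* Each step is given by a nonnegative matrix, and any $k$ consecutive steps give a positive matrix. The contraction factors of successive periods are i.i.d. and smaller than one. The law of large numbers, applied to their truncated logarithms, gives the first assertion.

As $s\to-\infty$, the images of the closed simplex are nested compact subsets of the open simplex which shrink to a point. This point is $\bar X_t$. Every solution satisfies $d(X_t,\bar X_t)\le\Delta_{0,t}$, which gives the uniqueness of $(\mu_t)$.

From $y_{t-1}\le S_{t-1}\le y_{t-1}+S_{t-2}$ we get $W_t\le y_t/y_{t-1}\le W_t(1+1/W_{t-1})$. So the integrals in (10) converge, and the ergodic theorem gives (10) for the solution with directions $\bar X_t$. By linearity and monotonicity, the ratio of two positive solutions stays between two positive constants. □

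Let $D_t$ be the Dirichlet law $\mathrm{Dir}(\boldsymbol a_t)$. We write $X\propto hD_t$ if the law of $X$ is proportional to $h(p)D_t(dp)$.

**Lemma 3.2.** Let $h>0$ be homogeneous of degree $\delta$ on $(0,\infty)^k$ and integrable for $D_{t-1}$. If $X_{t-1}\propto hD_{t-1}$ is independent of $(G_t,H_t)$, then $X_t\propto (L_th)D_t$, where

$$L_th(y)=\mathrm E\,h\big(g_0|y|,\ g_+y_1,\dots,\ g_+y_{k-1}\big)$$

and $g_0\sim\mathrm{Gamma}(a_{t-k})$, $g_+\sim\mathrm{Gamma}(|\boldsymbol a_t|)$ are independent.

*Proof.* Let $g_0,\dots,g_k$ be independent Gamma variables with shapes $a_{t-k},\dots,a_t$, and reweight their law by $h(g_0,\dots,g_{k-1})$. After reweighting, the vector $(g_0,\dots,g_{k-1})$ has a direction with law proportional to $hD_{t-1}$ and an independent Gamma sum of shape $|\boldsymbol a_{t-1}|+\delta=b_t$. So the reweighted law is that of the vector (9), and $X_t$ is the direction of $(g_1,\dots,g_k)$. Before reweighting, $(g_1,\dots,g_k)=g_+p$ with $p\sim D_t$ independent of $(g_0,g_+)$. The conditional mean of the weight given $p$ is $L_th(p)$. □

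For a probability $\nu$ on the closed simplex define

$$h_\nu(y)=\int\langle y,q\rangle^\delta\,\nu(dq).$$

When $p$ and $q$ are in the simplex we have $p_1\le\langle p,q\rangle\le1$. We can now describe the limit laws.

**Theorem 3.3.** Let $\delta\ge0$.

**(a)** There are probabilities $\nu_t$ such that $\mu_t$ is proportional to $h_{\nu_t}D_t$.

**(b)** If the inputs are balanced, one can take $\nu_t=D_{t-k}$. That is,

$$\mu_t(dp)=\frac1{I_t}\Big[\int\Big(\sum_{i\le j}p_iq_j\Big)^{\delta}D_{t-k}(dq)\Big]D_t(dp), \tag{11}$$

where $I_t$ is the normalizing constant.

**(c)** Let $\delta$ be an integer, the inputs being balanced or not. Consider the Markov chain on $\{\boldsymbol m\in\{0,1,\dots\}^k:|\boldsymbol m|=\delta\}$ whose step $t$ replaces $\boldsymbol m$ with $\boldsymbol m'+\boldsymbol d$. Here $\boldsymbol m'=(m_2,\dots,m_k,0)$, and $\boldsymbol d$ counts the colours in $m_1$ draws from a Pólya urn with initial weights $\boldsymbol a_t+\boldsymbol m'$. This chain preserves a unique $2n$-periodic sequence of laws $\pi_t$, and

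$$\mu_t=\sum_{\boldsymbol m}\pi_t(\boldsymbol m)\,\mathrm{Dir}(\boldsymbol a_t+\boldsymbol m). \tag{12}$$

*Proof.* The key fact is the identity

$$\big\langle(g_0|y|,g_+y_1,\dots,g_+y_{k-1}),\,q\big\rangle=\langle y,q'\rangle,\qquad q'=(g_+q_2,\dots,g_+q_k,\ g_0|q|). \tag{13}$$

Both sides equal $g_0|y||q|+g_+\sum_{i\le j\le k-1}y_iq_{j+1}$. It follows that $L_th_\nu$ is proportional to $h_{\nu'}$, where $\nu'$ is the law of $q'/|q'|$, for $q\sim\nu$, reweighted by $|q'|^\delta$.

(a) Start from $X_0\sim D_0$, which corresponds to the point mass $\nu$ at $(0,\dots,0,1)$. By Lemma 3.2 and (13), $X_t\propto h_{\nu^{(t)}}D_t$ for some probabilities $\nu^{(t)}$. Within a residue class modulo $2n$ choose a weakly convergent subsequence of $\nu^{(t)}$. The corresponding functions $h_{\nu^{(t)}}$ converge pointwise and lie between $p_1^\delta$ and $1$. Dominated convergence and Proposition 3.1 give the claim.

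(b) Let $q\sim D_{t-1-k}=\mathrm{Dir}(\boldsymbol a_{t-n})$. By (6), the shape of $g_+$ is the sum of the parameters of $q$, so $g_+q$ has independent Gamma entries. Then $q'$ has independent Gamma entries with shapes $\boldsymbol a_{t-k}$. Its direction has law $D_{t-k}$ and is independent of $|q'|$, so the reweighting does not affect it. Hence the laws (11) are periodic and preserved by the recurrence, and Proposition 3.1 applies.

(c) For $h(y)=y^{\boldsymbol m}$, the function $L_th$ is proportional to $|y|^{m_1}y^{\boldsymbol m'}$. So step $t$ takes $\mathrm{Dir}(\boldsymbol a_{t-1}+\boldsymbol m)$ to $\mathrm{Dir}(\boldsymbol a_t+\boldsymbol m')$. The latter is the average of its posteriors $\mathrm{Dir}(\boldsymbol a_t+\boldsymbol m'+\boldsymbol d)$ after $m_1$ observations, and $\boldsymbol d$ has the Pólya law.

From any state the chain can reach $(\delta,0,\dots,0)$ in $k-1$ steps, by drawing only the colour $k-j$ at the $j$th step. Hence $(\pi_t)$ is unique, and (12) follows from Proposition 3.1. □

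For integer input tables $\delta$ is an integer by (5). The weights $\pi_t(\boldsymbol m)$ then solve a finite linear system with rational coefficients, so they are rational.

**Remark 3.4.** In the case of [4] we have $k=2$ and $b_t=b$, while $a_t$ alternates between two values $a_1,a_2$. Write $p=(1-x,x)$, so that $\langle p,q\rangle=1-xq_1$. If $a_t=a_1$, the density of (11) is proportional to

$$x^{a_1-1}(1-x)^{a_2-1}\,{}_2F_1(a_2,-\delta;a_1+a_2;x)=x^{a_1-1}(1-x)^{b-1}\,{}_2F_1(a_1,b;a_1+a_2;x),$$

by Euler's transformation. This is the law found in [2, 4].

The balance condition cannot be dropped from (b).

**Proposition 3.5.** If $\delta>0$ is not an integer, the laws $\nu_t$ are unique. They are all Dirichlet laws, with positive parameters, if and only if the inputs are balanced.

*Proof.* See Appendix A. □

**Proposition 3.6.** If $\delta=0$ then $\lambda=0$. If $\delta>0$ then $\lambda<0$.

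*Proof.* For $\delta=0$ we have $\mu_t=D_t$. The integrals in (10) equal $\psi(a_t)-\psi(a_{t-1})$, where $\psi=\Gamma'/\Gamma$, and their sum over a period vanishes.

For $\delta>0$ realize $H_t$ as the sum of independent Gamma variables $H_t^0$ and $H_t^1$, with shapes $b_t-\delta$ and $\delta$. Let $y^0$ solve (3) with coefficients $G_t/H_t^0$. This is a recurrence with $\delta=0$, and $W_t=\theta_tG_t/H_t^0$ with $\theta_t=H_t^0/H_t<1$.

Suppose that $y_s\le Ky_s^0$ for $t-k<s\le t$. By induction $y_s\le K\theta_sy_s^0$ for $t<s\le t+k$. So every $k$ steps the constant $K$ is multiplied by the largest of $k$ new variables $\theta_s$. These factors are independent, smaller than one and periodic in law. The law of large numbers gives $\lambda<0$. □

## 4. CONVERGENCE FROM POSITIVE TABLES

Define $\bar{\boldsymbol M}^{(t)}$ to be zero outside the principal cells, and on them put

$$(\bar M^{(t)}_{t-k},\dots,\bar M^{(t)}_t)=(H_t\bar X_{t-1},G_t),\qquad(\bar M^{(t)}_{t+1},\dots,\bar M^{(t)}_{t+n})=(\tilde H_t\tilde X_{t-1},\tilde G_t). \tag{14}$$

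Here $\tilde X$ is the solution of Proposition 3.1 for the second recurrence. The six variables on the right are independent, with $\bar X_{t-1}\sim\mu_{t-1}$ and $\tilde X_{t-1}\sim\mu_{t+n-1}$. So the law of $\bar{\boldsymbol M}^{(t)}$ has period $n$ and is described by Theorem 3.3. In case (c) it is a finite mixture of laws with independent Gamma entries on the principal cells, because $|\boldsymbol a_{t-1}+\boldsymbol m|=b_t$.

**Theorem 4.1.** Let $\delta\ge0$ and let $\boldsymbol M^{(0)}$ be any positive table. Then $\boldsymbol M^{(t)}-\bar{\boldsymbol M}^{(t)}\to0$ in probability. In particular $\boldsymbol M^{(jn+l)}$ converges in law to $\bar{\boldsymbol M}^{(l)}$ as $j\to\infty$.

If $\delta>0$, then almost surely the difference tends to zero exponentially fast, and for every cell $x$

$$\lim_{t\to\infty}\frac1t\log M^{(t)}(x)=2r(x)\lambda. \tag{15}$$

*Proof.* *Step 1: a perturbed recurrence.* Let $\alpha_t$ and $\beta_t$ be the fractions of the masses of $A_t$ and $B_t$ which lie on principal cells. They are the same before and after the update $t$. Put $\xi_t=\tau_t|\boldsymbol M^{(t)}|^2$. By (7) and (8), both $1/\alpha_t$ and $1/\beta_t$ are at most $1+\sum_{r(x)\ge1}\kappa(x)\xi_{t-1}^{r(x)}$. So there is a constant $C$, depending only on $\boldsymbol M^{(0)}$, such that

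$$e^{-C\xi_{t-1}}\le\alpha_t,\ \beta_t\le1. \tag{16}$$

Let $\hat y$ solve (3) with coefficients $(\alpha_t/\beta_t)W_t$, starting from $\hat y_s=M_s^{(0)}$ for $-k<s\le0$. Define $\hat S_t$ and $\hat X_t$ accordingly. Induction on $t$ gives

$$M_s^{(t)}=\gamma_t\hat y_s\quad(t-k\le s\le t),\qquad \gamma_t=\beta_tH_t/\hat S_{t-1}. \tag{17}$$

Setting $\gamma_0=1$, we see that the update $t$ multiplies $B_t$ by $\gamma_t/\gamma_{t-1}$. The same statements hold for the other two blocks, whose quantities we mark with a tilde. By Proposition 2.1,

$$\tau_t=1/(\gamma_t\tilde\gamma_t). \tag{18}$$

Multiplying $W_s$ by $\alpha_s/\beta_s$ moves the direction at time $s$ by at most $C\xi_{s-1}$. Therefore, for $0\le T<t$,

$$d(\hat X_t,\bar X_t)\le\min\{\Delta_{T,t},\ \chi_{T,t}\,d(\hat X_T,\bar X_T)\}+C\sum_{s=T}^{t-1}\xi_s. \tag{19}$$

*Step 2: convergence in probability.* For $t\ge1$ we have $|\boldsymbol M^{(t)}|=G_t+H_t+\tilde G_t+\tilde H_t\sim\mathrm{Gamma}(N)$. So $\xi_t\to0$ in probability by Proposition 2.2. Take $T=t-L$ in (19), and let first $t$ and then $L$ tend to infinity. This gives $d(\hat X_t,\bar X_t)\to0$ in probability.

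By (17), the principal entries with indices $t-k,\dots,t$ are $(\beta_tH_t\hat X_{t-1},\alpha_tG_t)$, and similarly for the other half. By (16), the remaining cells have total mass at most $C\xi_{t-1}|\boldsymbol M^{(t)}|$. The first assertion follows.

*Step 3: summability of $\xi_t$ for $\delta>0$.* Fix $T\ge1$. Let $R_{T,t}$ be the value of $S_{t-1}$ for the solution of (3) which starts from $(1,\dots,1)$ at time $T$. By monotonicity,

$$\hat S_{t-1}/\hat S_T\le R_{T,t}\prod_{s=T+1}^{t-1}\beta_s^{-1}.$$

Moreover $\gamma_T\hat S_T\le|\boldsymbol M^{(T)}|$ by (17). Combining these bounds with (16) and (18), we find for $t>T$

$$\xi_t\le\xi_T\,Z_{T,t}\exp\Big(2C\sum_{s=T}^{t-1}\xi_s\Big),\qquad Z_{T,t}=\frac{R_{T,t}\tilde R_{T,t}|\boldsymbol M^{(t)}|^2}{H_t\tilde H_t}. \tag{20}$$

The variables $Z_{T,t}$ depend only on the inputs after time $T$. By Propositions 3.1 and 3.6, $t^{-1}\log Z_{T,t}\to2\lambda<0$. Hence $Z_T=1+\sum_{t>T}Z_{T,t}$ is finite, and its law is periodic in $T$.

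On the event $\{2eC\xi_TZ_T\le1\}$, induction in (20) gives $\xi_t\le e\,\xi_TZ_{T,t}$ for all $t>T$. The probability of this event tends to one as $T\to\infty$. So $\sum_t\xi_t<\infty$ almost surely.

*Step 4: the rates.* By Step 3 and (16), $\sum_t|\log(\alpha_t/\beta_t)|<\infty$. So the ratio of $\hat y$ to a solution of (3) stays between two positive constants, and (10) holds for $\hat y$ as well. Then (17) and (18) give $\log M^{(t)}_s=o(t)$ and $t^{-1}\log\tau_t\to2\lambda$. With (7), this proves (15).

In particular $\xi_t$ decays exponentially. Now (19) with $T=0$ shows that $d(\hat X_t,\bar X_t)$ is bounded, and with $T=\lfloor t/2\rfloor$ that it decays exponentially. We conclude as in Step 2. □

For $\delta>0$ the $n$ limit laws cannot all coincide, since their common mean would be a joint table with marginals $\boldsymbol N_1,\dots,\boldsymbol N_n$.

## 5. THE EXACT RATE OF ESCAPE

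In this section we fix a sequence $(a_t)$ satisfying (6) and let $\delta$ vary, with $b_t$ given by (5). Put $c_t=a_t+b_t$ and, for $m=0,1,\dots$,

$$w_m=\frac{\prod_{t=1}^{n}\Gamma(b_t+m)}{m!\,\prod_{t=1}^{k}\Gamma(c_t+m)},\qquad \phi_m=\frac1{2n}\sum_{t=1}^{2n}\big[\psi(c_t+m)-\psi(b_t+m)\big].$$

Stirling's series gives asymptotic expansions

$$w_m\sim\sum_{j\ge0}f_j\,m^{\delta-1-j},\qquad w_m\phi_m\sim\sum_{j\ge0}f_j^*\,m^{\delta-1-j},$$

which are locally uniform in complex $\delta$ and whose coefficients are polynomials in $\delta$. Consider the half-plane where all $\operatorname{Re}b_t>0$. In it, the series

$$F(\delta)=\sum_m w_m,\qquad F^*(\delta)=\sum_m w_m\phi_m$$

converge for $\operatorname{Re}\delta<0$. The first is a multiple of ${}_nF_{n-1}(b_1,\dots,b_n;c_1,\dots,c_k;1)$. It extends meromorphically to the whole half-plane through the formula

$$F(\delta)=w_0+\sum_{m\ge1}\Big(w_m-\sum_{j<J}f_jm^{\delta-1-j}\Big)+\sum_{j<J}f_j\,\zeta(1+j-\delta),\qquad J>\operatorname{Re}\delta. \tag{21}$$

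The function $F^*$ extends in the same way.

**Theorem 5.1.** Assume (6), and let $\delta$ be real with all $b_t>0$. Then (11) holds, and

$$\lambda=F^*(\delta)/F(\delta). \tag{22}$$

The denominator does not vanish. At $\delta=0,1,2,\dots$ it has a simple pole, and (22) reads $\lambda=f^*_\delta/f_\delta$.

*Proof.* Suppose first that $\delta<0$. Put $u=\boldsymbol a_t$, $v=\boldsymbol a_{t-k}$, $h=h_{D_{t-k}}$ and $P_j=p_1+\dots+p_j$. If $g$ has independent Gamma entries with shapes $v$, then $\langle p,g\rangle=\sum_jg_jP_j$. Using $\Gamma(-\delta)s^\delta=\int_0^\infty z^{\delta-1}e^{-s/z}dz$ we obtain

$$\frac{\Gamma(|v|+\delta)}{\Gamma(|v|)}\,h(p)=\mathrm E\langle p,g\rangle^\delta=\frac1{\Gamma(-\delta)}\int_0^\infty z^{|v|+\delta-1}\prod_{j=1}^k(z+P_j)^{-v_j}\,dz .$$

So $hD_t$ is proportional to the $p$-marginal of the measure

$$z^{|v|+\delta-1}\prod_{j=1}^kp_j^{u_j-1}(z+P_j)^{-v_j}\;dp\,dz. \tag{23}$$

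Change variables to $\rho_j=(z+P_{j-1})/(z+P_j)\in(0,1)$ for $j=1,\dots,k$, where $P_0=0$. With $\sigma_j=\rho_{j+1}\cdots\rho_k$ and $\sigma_k=1$ we have

$$z+P_j=\frac{\sigma_j}{1-\sigma_0},\qquad p_j=\frac{(1-\rho_j)\sigma_j}{1-\sigma_0},\qquad dp\,dz=\frac{\sigma_1\cdots\sigma_k}{(1-\sigma_0)^{k+1}}\,d\rho .$$

By (5), $\delta+\sum_{i\ge j}v_i+\sum_{i<j}u_i=b_{t-k+j}$. Hence (23) becomes

$$(1-\rho_1\cdots\rho_k)^{-b_{t+1}}\prod_{j=1}^k\rho_j^{\,b_{t-k+j}-1}(1-\rho_j)^{a_{t-k+j}-1}\,d\rho .$$

Expand the first factor by the binomial series. In the $m$th term the $\rho_j$ are independent, with laws $\mathrm{Beta}(b_{t-k+j}+m,\,a_{t-k+j})$. The sequence $b_t$ has period $n$, and $c_t=a_{t-k}+b_{t+1}=c_{t-k}$. So for every $t$ the mass of the $m$th term is proportional to $w_m$. Keeping track of the constants,

$$I_t(\delta)=\iint\langle p,q\rangle^\delta\,D_t(dp)D_{t-k}(dq)=\frac{\Gamma(|u|)\,\Gamma(|v|)}{\Gamma(|u|+\delta)\,\Gamma(|v|+\delta)}\cdot\frac{F(\delta)}{\Gamma(-\delta)}. \tag{24}$$

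This is finite. So the proof of Theorem 3.3(b) applies without change and gives (11).

Next,

$$\log(p_k/p_{k-1})=\log(1-\rho_k)-\log(1-\rho_{k-1})-\log\rho_k .$$

Given $m$, the means of the first two terms are $O(\log(m+2))$, and they cancel when summed over a period. The mean of the last term is $\psi(c_t+m)-\psi(b_t+m)$. Thus (10) gives (22) for $\delta<0$.

Since $p_1\le\langle p,q\rangle\le1$, the integral $I_t(\delta)$ is holomorphic for $\operatorname{Re}\delta>-\min a_s$, and it is positive for real $\delta$. The same integral with the extra factor $\log(p_k/p_{k-1})$ is also holomorphic there. By (10) and (11), $\lambda$ is therefore the restriction of a meromorphic function without real poles. The identity theorem extends (22) and (24) to $\delta\ge0$. The last assertions follow from (24) and (21). □

When the one-way marginals are uniform, $c_t=N/2$ and (22) is symmetric in $b_1,\dots,b_n$. The rate then does not change if these parameters are permuted around the cycle.

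**Corollary 5.2.** Let $a_t=1$ and $b_t=b$ for all $t$. If $b\ge k$ is an integer, then

$$\lambda=-\left[{b\atop k+1}\right]\Big/\left[{b\atop k}\right],$$

a ratio of unsigned Stirling numbers of the first kind. If $b=1$, then $\lambda=\zeta(k+1)/\zeta(k)$.

*Proof.* Here $w_m=\Gamma(b+m)(b+m)^{-k}/m!$ and $\phi_m=1/(b+m)$, which settles the case $b=1$. For $0<b<1$ and small $\varepsilon$, the beta integral gives

$$\sum_m\frac{\Gamma(b+m)}{m!\,(b+m-\varepsilon)}=\Gamma(b)\Gamma(1-b)\,\frac{\Gamma(b-\varepsilon)}{\Gamma(1-\varepsilon)} .$$

So, as a meromorphic function of $b$, $F^*/F$ is the ratio of the coefficients of $\varepsilon^k$ and $\varepsilon^{k-1}$ in $\Gamma(b-\varepsilon)/\Gamma(1-\varepsilon)$. For integer $b$ this function is

$$\prod_{j=1}^{b-1}(j-\varepsilon)=\sum_j\left[{b\atop j+1}\right](-\varepsilon)^j. \qquad\square$$

For example, take the CHSH model $n=4$ with defect entries equal to $1$ and the other entries equal to $5$. Then $\lambda=-2/7$, and each of the eight cells with three defects is almost surely $\exp(-4t/7+o(t))$.

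## 6. SOME IMPLICATIONS

For balanced inputs with $\delta\ge0$, the limit cycle can be sampled exactly without running the algorithm. Draw $p\sim D_t$ and $q\sim D_{t-k}$, and accept $p$ with probability $\langle p,q\rangle^\delta$. An accepted vector has law $\mu_t$, and (14) assembles such vectors into a table. The limit laws do not depend on the initial table, although the algorithm conserves all its interactions outside the model.

The solution can be glued along edges. Let the binary variables be the vertices of a polygon which is dissected into faces by non-crossing chords. Put positive input tables, consistent at each vertex, on all sides and chords. Choose a first face and scan it by going round its edges. A side of the polygon is simply updated. At a chord, update the chord, scan the other edges of the face behind it in the same way, and update the chord again.

**Corollary 6.1.** If $\boldsymbol M^{(0)}$ is a product of positive functions of the edges and this scan is repeated, the algorithm has a limit cycle in law. Each limit table has the form

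$$\boldsymbol M_f\prod_{f'\ne f}\boldsymbol M_{f'}\big/(\boldsymbol M_{f'})_{[e(f')]}, \tag{25}$$

where $f$ is the current face and $e(f')$ is the chord of $f'$ which faces $f$. The tables of the faces are independent. Each has one of the laws (14) if its target is improper, and is distributed as its target otherwise.

*Proof.* Assign the update of a side to its face, and the update of a chord to the face into which the scan is moving. The updates assigned to a face visit its edges cyclically. All the updates between two of them lie on or beyond the next edge $e$ to be visited.

The table always factorizes over the faces, which form a decomposable system [13]. So these intermediate updates multiply the marginal of the face by a function of the variables of $e$ alone, and the update of $e$ erases that function. Hence the marginals of the faces, observed at their own updates, are independent copies of (1) for the respective cycles. The current table is obtained from their latest values by (25). Apply Theorem 4.1 to the improper faces and [17] to the others. All limiting edge marginals are positive, so (25) passes to the limit. □

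The range $\delta<0$ of Theorem 5.1 describes a random walk in a random environment; see [18] for the nearest-neighbour case. Let a walk on $\mathbb Z$ jump from $x$ to $x+1$ with probability $\omega_x$, and to $x-k$ otherwise. Suppose that the $\omega_x$ are i.i.d. $\mathrm{Beta}(b,a)$ with $b<ka$. Take $W_{x+1}=(1-\omega_x)/\omega_x$, so that $\lambda>0$ by (22).

For the solution $y$ with directions $\bar X_t$, the ergodic theorem shows that $z_x=\sum_{s\le x}y_s$ is finite. By (3) it is harmonic for the walk. It is also strictly increasing and vanishes at $-\infty$. By optional stopping, the probability of ever reaching $L$ from $0$ is $z_0/z_L=e^{-\lambda L+o(L)}$, for almost every environment. For uniform $\omega_x$ and $k\ge2$ the exponent is $\zeta(k+1)/\zeta(k)$.

Finally we note the limits of the method. The cyclic order of the updates and the restriction to binary variables are what make the reduced dynamics linear, and we make no claim about other orders on a cycle or about more levels. For unbalanced inputs with non-integer $\delta$ we have proved convergence and the representation of Theorem 3.3(a), but no closed form for $\nu_t$.

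## A. PROOF OF PROPOSITION 3.5

In terms of the partial sums $P_j=y_1+\dots+y_j$ we have $h_\nu=\int(\sum_jq_jP_j)^\delta\,\nu(dq)$. This function is real analytic on $(0,\infty)^k$, so it is determined by its values on $P_1<\dots<P_k$. Since $\delta$ is not an integer, its derivatives at $(1,\dots,1)$ are nonzero multiples of the moments of $\nu$. Hence $\nu_t$ is unique, and $\nu_t=(\nu_{t-1})'$ in the notation introduced after (13).

Balance is sufficient by Theorem 3.3(b). Conversely, suppose that all the $\nu_t$ are Dirichlet, and write $\nu_{t-1}=\mathrm{Dir}(v)$ and $\nu_t=\mathrm{Dir}(v')$. For $0<s<\delta$ the function $q_1^sq_k^{\delta-s}$ is homogeneous of degree $\delta$. Its integral for $\nu_t$ is therefore a constant times $\mathrm E[(g_+q_2)^sg_0^{\delta-s}]$, with $q\sim\mathrm{Dir}(v)$. That is, for some constant $K$,

$$\Gamma(v'_1+s)\,\Gamma(|v|+s)\,\Gamma(v'_k+\delta-s)=K\,\Gamma(v_2+s)\,\Gamma(|\boldsymbol a_t|+s)\,\Gamma(a_{t-k}+\delta-s).$$

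This identity extends to complex $s$. Comparing the negative poles, with their multiplicities, gives $\{v_1',|v|\}=\{v_2,|\boldsymbol a_t|\}$. As $|v|>v_2$, we conclude that $|v|=|\boldsymbol a_t|$.

The argument of Theorem 3.3(b) now yields $v'=(v_2,\dots,v_k,a_{t-k})$. This holds for every $t$, so $v=\boldsymbol a_{t-n}$. The equality $|v|=|\boldsymbol a_t|$ is then (6). □
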